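# Multigroup Neyman Regret Against Arbitrary Randomization Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one adaptive experiment can estimate the average treatment effect (ATE) on each of many overlapping groups as precisely as that group's own best randomized trial. Known guarantees compare only with trials that assign units independently. We allow arbitrary joint assignment laws, with potential outcomes that are fixed, bounded and arbitrarily ordered.

Given any $N$ group–design pairs, we construct one unbiased experiment whose Neyman regret to each pair is $O(\mathrm{TC}+\log N)$. Here $\mathrm{TC}$ is the Kullback–Leibler divergence of the design from the product of its marginals. This rate is minimax optimal. For Bernoulli benchmarks it improves the multigroup bound of Noarov et al. (2025) from $\widetilde O(\sqrt{|\mathcal G|T})$ to $O(\log(|\mathcal G|T))$, and the same bound holds against complete randomization.

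We then characterize the designs that overlapping groups can share. A design on $n$ units, with equal marginals and a concentrated treated fraction, admits sublinear regret under every overlap pattern if and only if its correlation matrix is within $o(n)$ of the identity in nuclear norm. Otherwise, constantly many groups force linear regret on every experiment and every estimator.

## 1 Introduction

A randomized trial usually has to answer several questions. Besides the overall ATE, investigators want the effect among older patients, among women, among those with a prior condition, and so on. These groups overlap, and each would be best served by a different design.

*Neyman regret* measures the cost of not knowing the best design in advance. It is the excess variance of an adaptive experiment over a benchmark chosen in hindsight, multiplied by the squared sample size. For $T$ units with fixed outcomes, Dai et al. (2023) obtained regret $T^{1/2+o(1)}$. Noarov et al. (2025) obtained nearly logarithmic regret under stronger assumptions. They also introduced *multigroup* Neyman regret, and bounded it by $\widetilde O(\sqrt{|\mathcal G|T})$ for a family $\mathcal G$ of groups. Chen et al. (2025) added linear regression adjustment to the single-group benchmark, and Li and Zhao (2026) developed design-based inference for adaptive experiments.

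In all these regret bounds, the benchmark assigns units by independent coins. A group running its own trial would more likely fix its arm sizes, stratify, rerandomize or match. Such dependence removes variance that no treatment probability can remove. It also creates a new conflict: one group may need two units to receive opposite treatments while another needs them to receive the same one.

**Our contributions.** We settle two questions.

I. At what cost can one experiment compete with arbitrary dependent designs on overlapping groups?

II. For exactly which designs is this cost sublinear?

**Contribution I: Optimal multigroup regret against arbitrary designs.** Our design MGMIX takes any $N$ group–design pairs and has regret $O(\Gamma+\log N)$ to each. The cost $\Gamma$ is computed from the design's correlation matrix. For a group of $n$ units it obeys the following bounds.

| Benchmark design | Bound on $\Gamma$, up to constants |
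|---|---|
| Any design | $\mathrm{TC}$ |
| Bernoulli | $0$ |
| Complete randomization | $\log n$ |
| $k$ completely randomized strata | $k\log(en/k)$ |
| Rerandomization with any criterion and acceptance probability $a$ | $\log(n/a)$ |
| Correlation matrix of norm at most $1+\varepsilon\le2$ | $\varepsilon n\log(e/\varepsilon)$ |

The rate $\mathrm{TC}+\log N$ cannot be improved by any unbiased experiment.

The main tool is a time-reversal identity that turns any dependent design into a sequential outcome predictor for independent coins. Links between balance and adjustment are known for particular designs: blocking and post-stratification (Miratrix et al., 2013), rerandomization and regression (Li and Ding, 2020), and the Gram–Schmidt Walk and ridge regression (Harshaw et al., 2024). For i.i.d. units, dependent assignment cannot beat the semiparametric bound (Armstrong, 2022; Li and Simchi-Levi, 2026). Our comparison holds in finite samples, for every design and every bounded outcome sequence.

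**Contribution II: A characterization of the designs that groups can share.** Let $R$ be the correlation matrix of a design on $n$ units. If $\|R-I\|_*=o(n)$, MGMIX serves $e^{o(n)}$ overlapping copies of the design with regret $o(n)$. We prove the converse for every design with equal marginals and a concentrated treated fraction. If $\|R-I\|_*=\Omega(n)$, then constantly many copies force regret $\Omega(T)$, even on an experimenter who reorders the units and uses biased estimators. For example, randomized blocks can be shared exactly when the block size tends to infinity.

**Organization.** Section 2 sets up the problem. Section 3 treats one benchmark design and Section 4 treats many. Section 5 gives the lower bounds. The main proofs are in the appendices.

## 2 Preliminaries

**Setting.** Units $t=1,\dots,T$ have fixed potential outcomes $y_t(1),y_t(0)$ and effects $\tau_t=y_t(1)-y_t(0)$. A group is a set $G\subseteq[T]$ of size $n_G$, with ATE $\tau_G=n_G^{-1}\sum_{t\in G}\tau_t$. A *benchmark* is a pair $(G,\mathcal D)$, where $\mathcal D$ is any distribution on $\{0,1\}^G$.

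The experimenter knows the benchmarks in advance. Typically they are built from the covariates of the whole population, which a stratified or rerandomized trial also needs. For Bernoulli benchmarks, advance knowledge of the covariates will be unnecessary.

**Assumption 2.1 (Bounded outcomes and overlap).** For known $C>0$ and $\delta\in(0,1/2]$, all outcomes lie in $[-C,C]$, and the marginals $\pi_t=\Pr_{\mathcal D}(Z_t=1)$ of every benchmark lie in $[\delta,1-\delta]$.

**Adaptive design.** Our upper bounds use the following protocol.

> For $t=1,\dots,T$:
> 1. Choose a probability $p_t$ and an offset $m_t$ from past observations.
> 2. Draw $Z_t\sim\mathrm{Bernoulli}(p_t)$ and observe $Y_t=y_t(Z_t)$.
> 3. Record $\psi_t=(Y_t-m_t)\left(\frac{Z_t}{p_t}-\frac{1-Z_t}{1-p_t}\right)$.
>
> Report $\hat\tau_G=n_G^{-1}\sum_{t\in G}\psi_t$ for each group.

With $m_t=0$ this is the inverse probability weighted (IPW) estimator. In general it is the augmented IPW estimator, in the one-offset form of Wu and Gagnon-Bartsch (2018). The errors $\psi_t-\tau_t$ are martingale differences. Hence $\hat\tau_G$ is unbiased, and

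$$
n_G^2\operatorname{Var}(\hat\tau_G)=\mathbb E\sum_{t\in G}v_t(p_t,m_t),\qquad v_t(p,m)=\frac{\big((1-p)y_t(1)+py_t(0)-m\big)^2}{p(1-p)}. \tag{1}
$$

Offsets are needed. When all outcomes equal 1, complete randomization has zero variance, while $v_t(p,0)\ge4$.

Our lower bounds cover every *experiment*. This means any rule that assigns each unit using past observations and a private random seed, and then reports arbitrary estimates. A *free-order* experiment may also choose which unit comes next.

**Objective: match the variance of every benchmark.** For a benchmark $(G,\mathcal D)$, put

$$
\sigma_t=\sqrt{\pi_t(1-\pi_t)},\qquad \xi_t=\frac{Z_t-\pi_t}{\sigma_t},\qquad u_t=\frac{(1-\pi_t)y_t(1)+\pi_ty_t(0)}{\sigma_t},\qquad R=\mathbb E_{\mathcal D}[\xi\xi^\top].
$$

Under $\mathcal D$, the IPW estimator with probabilities $\pi_t$ has error $\xi^\top u/n_G$. Its variance times $n_G^2$ is therefore $V(G,\mathcal D)=u^\top Ru$. Under complete randomization this estimator is the difference in means.

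**Definition 2.2 (Neyman regret to a benchmark).**
$$\mathrm{RegVar}(G,\mathcal D)=n_G^2\,\mathbb E(\hat\tau_G-\tau_G)^2-V(G,\mathcal D).$$

Setting $m_t=0$ and maximizing over Bernoulli designs recovers the group-conditional regret of Noarov et al. (2025).

**Definition 2.3 (Measures of dependence).** Let $\nu_i$ be the eigenvalues of $R$. The *total correlation* (Watanabe, 1960) and the *balance dimension* of $\mathcal D$ are

$$
\mathrm{TC}(\mathcal D)=\mathrm{KL}\Big(\mathcal D\,\Big\|\,\bigotimes_{t\in G}\mathrm{Bernoulli}(\pi_t)\Big),\qquad \Delta(\mathcal D)=\sum_i(1-\nu_i)_+=\tfrac12\|R-I\|_*.
$$

The last equality holds because $\operatorname{tr}R=n_G$. Informally, $\Delta$ counts the directions that the design balances.

## 3 Efficient ATE Estimation with Independent Coins

We first show how independent coins can imitate one dependent design. Fix $(G,\mathcal D)$ and number its units $1,\dots,n$ in order of arrival.

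### 3.1 Turning a Design into a Predictor

For $\lambda\in[0,1]$, take unit vectors $a_1,\dots,a_n$ with Gram matrix $R_\lambda=(1-\lambda)R+\lambda I$. Run Gram–Schmidt *from the last unit to the first*. That is, let $o_t$ be the normalized component of $a_t$ orthogonal to $a_{t+1},\dots,a_n$, or zero if this component vanishes. The matrix $F_{ts}=\langle o_t,a_s\rangle$ is lower triangular, and

$$
F^\top F=R_\lambda,\qquad \sum_{t>s}F_{ts}^2=1-F_{ss}^2. \tag{2}
$$

**Definition 3.1 (Dependence cost).** $\Gamma(\mathcal D)=\min_{\lambda\in[0,1]}\big\{\lambda n+\sum_t(1-F_{tt}^2)\big\}$.

The minimum exists because each $F_{tt}^2$ is an infimum of affine functions of $\lambda$, and hence upper semicontinuous. From now on $F$ corresponds to a minimizer.

In an experiment with probabilities $p_s$, a conditionally unbiased estimate of $u_s$ is

$$
\hat u_s=\frac{Y_s}{\sigma_s}\left(\frac{(1-\pi_s)Z_s}{p_s}+\frac{\pi_s(1-Z_s)}{1-p_s}\right).
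$$

With $\Pi$ denoting projection, the *predictor of $\mathcal D$* is

$$
m_t^{\mathcal D}=\Pi_{[-C,C]}\Big(-\sigma_tF_{tt}\sum_{s<t}F_{ts}\hat u_s\Big). \tag{3}
$$

It uses only past observations. The factor $F_{tt}$ provides the same kind of shrinkage as in the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

**Theorem 3.2 (Time reversal).** *Under Assumption 2.1, every adaptive choice of $p_t\in[\delta,1-\delta]$ satisfies*

$$
\mathbb E\sum_{t\in G}v_t(\pi_t,m_t^{\mathcal D})\le V(G,\mathcal D)+\frac{C^2}{\delta^2}\,\Gamma(\mathcal D).
$$

*In particular, independent coins with $p_t=\pi_t$ and offsets $m^{\mathcal D}_t$ have regret at most $C^2\delta^{-2}\Gamma(\mathcal D)$.*

### 3.2 Bounds on the Dependence Cost

At $\lambda=0$, the quantity $1-F_{tt}^2$ is the share of the variance of $Z_t$ that later assignments explain linearly. This connects $\Gamma$ to information.

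**Lemma 3.3 (Entropic and spectral bounds).** *With $0\log\infty=0$,*
$$\Gamma(\mathcal D)\le\min\left\{\frac{\mathrm{TC}(\mathcal D)}{\delta},\ \ \Delta(\mathcal D)\log\frac{en}{\Delta(\mathcal D)}\right\}.$$

Both results are proved in Appendix A. The table in Section 1 follows from three observations.

- With $k$ completely randomized strata, $R$ has $k$ zero eigenvalues and all others exceed 1. So $\Delta=k$.
- If $R\preceq(1+\varepsilon)I$, then $\Delta=\sum_i(\nu_i-1)_+\le\varepsilon n$.
- Rerandomization with $n_1$ treated units is the $\mathrm{Bernoulli}(n_1/n)$ design conditioned on an event of probability at least $a/(n+1)$. Total correlation is at most the divergence from any product law, so $\mathrm{TC}\le\log((n+1)/a)$.

## 4 Efficient Multigroup ATE Estimation Against Dependent Designs

### 4.1 Achieving $O(\mathrm{TC}+\log N)$ Multigroup Neyman Regret

Let $(G_j,\mathcal D_j)$ be a finite or countable list of benchmarks, with positive prior weights $w_j$ summing to at most 1. A group may appear many times with different designs.

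> **Algorithm 1: MGMIX**
>
> Set $B=2C/\delta$, $\eta=\delta/(25B^2)$ and $W_j=w_j$. For each unit $t$:
>
> 1. Call $j$ *active* if $t\in G_j$. Let $\langle\cdot\rangle$ be the average over active $j$, with weights proportional to $W_j$. If none is active, use $p_t=1/2$ and $m_t=0$ and make no update.
> 2. For active $j$, let $\pi_{t,j}$ be the marginal of $\mathcal D_j$ and $m_{t,j}$ its predictor (3).
> 3. Set $p_t=\langle\pi_{t,j}\rangle$ and $m_t=\langle m_{t,j}\rangle$.
> 4. Let $e_j(x)=(m_{t,j}-m_t)+(\pi_{t,j}-p_t)x$. Choose $b_t\in\arg\min_{|x|\le B}\langle e_j(x)^2\rangle$.
> 5. Draw $Z_t$ and record $\psi_t$. Let $P_t=p_tZ_t+(1-p_t)(1-Z_t)$.
> 6. For active $j$, multiply $W_j$ by $\exp(\eta r_{t,j})$, where
> $$r_{t,j}=\frac{(2Z_t-1)(\psi_t-b_t)\big(e_j(\psi_t)+e_j(b_t)\big)-e_j(\psi_t)^2}{P_t}.$$

**Theorem 4.1 (Guarantees for Algorithm 1).** *Under Assumption 2.1, the estimates of MGMIX are unbiased, and for every $j$,*

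$$
\mathrm{RegVar}(G_j,\mathcal D_j)\le\frac{C^2}{\delta^2}\Gamma(\mathcal D_j)+\frac{100C^2}{\delta^3}\log\frac1{w_j}\le\frac{C^2}{\delta^3}\Big(\mathrm{TC}(\mathcal D_j)+100\log\frac1{w_j}\Big).
$$

The proof is in Appendix B. The algorithm uses only the first two moments of each design. Given the matrices $F$, it takes $O(NT)$ time per unit for $N$ benchmarks.

**Corollary 4.2 (Bernoulli benchmarks).** *Let $\mathcal G$ be a finite family of groups, with memberships revealed online and $T$ unknown. There is a design under which the plain IPW estimator has regret $O(C^2\delta^{-3}\log(2|\mathcal G|T))$ on every $G\in\mathcal G$, against every $\mathrm{Bernoulli}(p)$ design with $p\in[\delta,1-\delta]$.*

*Proof.* List each group with each fraction $p=i/l\in[\delta,1-\delta]$, at weight $1/(|\mathcal G|l^3)$. For product designs $F=I$, so $\Gamma$ and all offsets vanish. The algorithm then uses neither $T$ nor future memberships. Finally, $v_t(\cdot,0)$ is $C^2/\delta^2$-Lipschitz on $[\delta,1-\delta]$, so rounding $p$ toward $1/2$ to denominator $2T$ costs at most $C^2/\delta^2$. ∎

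This is the protocol of Noarov et al. (2025). When their outcome assumption holds on each group with constants $c$ and $C$, every group's optimal probability lies in $[\delta,1-\delta]$ for $\delta=c/(c+C)$. Given these constants, Corollary 4.2 improves their multigroup bound exponentially in both $|\mathcal G|$ and $T$.

Next, a *stratification tree* on $G$ splits $G$ recursively by membership in groups of $\mathcal G$. It then completely randomizes each leaf, with a treated fraction in $[\delta,1-\delta]$. Tabord-Meehan (2023) learns designs of this kind from i.i.d. pilot data.

**Corollary 4.3 (Neyman allocation and stratification).** *One experiment has regret $O(C^2\delta^{-3}k\log(2|\mathcal G|T))$ against every $k$-leaf stratification tree on every $G\in\mathcal G$, for all $k$ at once. In particular,*

$$
\operatorname{Var}(\hat\tau_G)\le\min_{\delta n_G\le n_1\le(1-\delta)n_G}\left\{\frac{S_1^2}{n_1}+\frac{S_0^2}{n_G-n_1}-\frac{S_\tau^2}{n_G}\right\}+O\!\left(\frac{C^2\log(2|\mathcal G|T)}{\delta^3n_G^2}\right),
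$$

*where $S_1^2,S_0^2,S_\tau^2$ are the finite-population variances of $y_t(1),y_t(0),\tau_t$ on $G$.*

*Proof.* Each group has at most $(4|\mathcal G|T)^k$ such designs. Give each the weight $|\mathcal G|^{-1}(8|\mathcal G|T)^{-k}$, and use $\Gamma\le k\log(eT)$. The display is the case $k=1$, written with Neyman's variance formula. ∎

**Remark 4.4 (Adjusted benchmarks).** A benchmark may also subtract its own fixed offsets in $[-C,C]$. Form the predictor from the residual outcomes, and add the fixed offset back before projecting. The same proofs apply, with $4\Gamma$ in place of $\Gamma$.

### 4.2 Technical Overview

**From designs to experts.** Joint laws on overlapping groups cannot be mixed unit by unit. Theorem 3.2 replaces each law with per-unit advice $(\pi_{t,j},m_{t,j})$. The quality of this advice does not depend on whose probabilities are actually used. We can therefore aggregate it with sleeping experts (Freund et al., 1997; Blum and Lykouris, 2020), as Noarov et al. did for probabilities alone.

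**Obtaining a fast rate.** Logarithmic regret usually comes from exp-concavity (Hazan et al., 2007). Here the observable part of the loss for a treated unit is $(y-m)^2/p$. It is linear along rays, so it is not exp-concave in $(p,m)$. The centering $b_t$ repairs this. It leaves the mean of $r_{t,j}$ unchanged, and it makes the quadratic term control the linear term for every possible outcome.

## 5 Limits of Multigroup ATE Estimation

Throughout this section $C=1$. We say that a list of benchmarks *forces regret $\rho$* on a class of experiments if each experiment in the class has regret at least $\rho$ to some benchmark, for some outcomes in $[-1,1]$.

### 5.1 The Minimax Rate

**Theorem 5.1 (Both terms are necessary).** *Let $r\ge1$ be an integer.*

*(a) On $3r$ units, three matched-pair benchmarks with $\mathrm{TC}=r\log2$ force regret $r/96$ on all free-order experiments.*

*(b) On $3r$ units, two designs for a single group, with marginals $1/2$ and $\mathrm{TC}=2r\log2$, force regret $r/256$ on all experiments.*

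*(c) On $r$ units, the $\mathrm{Bernoulli}(1/3)$ and $\mathrm{Bernoulli}(2/3)$ designs on all nonempty groups force regret $r/18$ on all unbiased experiments.*

Thus overlap alone makes the dependence term necessary, and so does a fixed arrival order alone. The proof is in Appendix C.

**Corollary 5.2 (Minimax regret).** *Fix $\delta\le1/3$, and let $T\ge3$, $N\ge4$ and $h\ge0$. Over lists of at most $N$ benchmarks with $\mathrm{TC}\le h$, the worst-case regret of the best unbiased experiment is*
$$\Theta\big(\min\{T,\ h+\log N\}\big).$$

*Proof.* For the upper bound, use Theorem 4.1 and $v_t\le B^2$. For the lower bound, use (a) or (c) with the largest admissible $r$, and leave spare units outside all groups. ∎

### 5.2 Which Designs Can Be Shared

Part (a) rests on a simple obstruction: three units cannot receive pairwise opposite treatments. We now show that every design of linear balance dimension contains an obstruction of this kind. A *copy* of $\mathcal D$ on $G$ is the image of $\mathcal D$ under a bijection of its units with $G$.

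**Theorem 5.3 (Linear balance dimension forces linear regret).** *For all $\gamma,\delta\in(0,1/2]$ there are $k$, $n_0$ and $c>0$ with the following property. Let $\mathcal D$ be any design on an even number $n\ge n_0$ of units, with a common marginal $\pi\in[\delta,1-\delta]$, such that*

$$
\Delta(\mathcal D)\ge\gamma n,\qquad\operatorname{Var}_{\mathcal D}\Big(\frac1n\sum_tZ_t\Big)\le c.
$$

*Then some $\binom k2$ copies of $\mathcal D$, in a population of $T=kn/2$ units, force regret $cT$ on all free-order experiments.*

The proof is in Appendix D. Call a sequence $(\mathcal D_n)$ of designs on $n$ units *shareable* if, for each fixed $N$, any $N$ copies of $\mathcal D_n$ admit an experiment with regret $o(n)$ to all of them. The bound must be uniform over outcomes and over placements of the copies.

**Corollary 5.4 (Characterization).** *For even $n$, let $\mathcal D_n$ have a common marginal in $[\delta,1-\delta]$, and let the variance of its treated fraction tend to zero. Then*
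$$(\mathcal D_n)\text{ is shareable}\iff\|R_n-I\|_*=o(n).$$
*In that case MGMIX attains regret $o(n)$ even for $e^{o(n)}$ copies.*

*Proof.* If $\Delta=o(n)$, apply Lemma 3.3 and Theorem 4.1. Otherwise apply Theorem 5.3 along a subsequence with $\Delta\ge\gamma n$. ∎

The condition on the treated fraction is mild, since without it the benchmark is inconsistent even when all outcomes equal 1. It also cannot be dropped. A single coin that decides for everyone has $\Delta=n-1$, yet all its copies can be run at once.

## 6 Conclusion

One adaptive experiment can give every group the precision of its own best design, at a cost of the design's total correlation plus the logarithm of the number of alternatives. For the designs covered by Corollary 5.4, sharing fails exactly when a constant fraction of all directions is balanced.

We have not optimized the dependence on $\delta$, and MGMIX needs to know $C$ and $\delta$. The converse for unequal marginals remains open, as does efficient computation for exponentially long lists such as the one in Corollary 4.3.

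## References

- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. Preprint.
- Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- Blum, A. and Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. *ITCS*.
- Chen, F., Ge, S., Qian, J. and Harshaw, C. (2025). Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905.
- Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.
- Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
- Godambe, V. and Joshi, V. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics*.
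- Harshaw, C., Sävje, F., Spielman, D. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *JASA*.
- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.
- Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. *JRSS B*.
- Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.
- Miratrix, L., Sekhon, J. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *JRSS B*.
- Noarov, G., Fogliato, R., Bertran, M. and Roth, A. (2025). Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427.
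- Tabord-Meehan, M. (2023). Stratification trees for adaptive randomisation in randomised controlled trials. *Review of Economic Studies*.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*.
- Watanabe, S. (1960). Information theoretical analysis of multivariate correlation. *IBM Journal of Research and Development*.
- Wu, E. and Gagnon-Bartsch, J. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review*.

## Appendix A. One Design: Proof of Theorem 3.2 and of Lemma 3.3

### A.1 Time Reversal: Proof of Theorem 3.2

The errors $\hat u_s-u_s$ are martingale differences. Moreover,

$$
u_s^2\le\mathbb E\hat u_s^2\le\frac{C^2}{\delta}\left(\frac{1-\pi_s}{\pi_s}+\frac{\pi_s}{1-\pi_s}\right)\le\frac{C^2}{\delta^2}, \tag{4}
$$

because one ratio is at most 1 and the other is at most $1/\delta-1$.

We have $v_t(\pi_t,m)=(u_t-m/\sigma_t)^2$ and $\sigma_tu_t\in[-C,C]$. So the projection in (3) can only lower the loss. Writing $J_t=\sum_{s<t}F_{ts}\hat u_s$, we get

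$$
v_t(\pi_t,m_t^{\mathcal D})\le(u_t+F_{tt}J_t)^2=(F_{tt}u_t+J_t)^2+(1-F_{tt}^2)(u_t^2-J_t^2).
$$

By orthogonality of martingale differences,

$$
\mathbb E(F_{tt}u_t+J_t)^2=(Fu)_t^2+\sum_{s<t}F_{ts}^2\,\mathbb E(\hat u_s-u_s)^2.
$$

Drop the term $-J_t^2$, sum over $t$, and use both identities in (2):

$$
\mathbb E\sum_tv_t(\pi_t,m_t^{\mathcal D})\le u^\top R_\lambda u+\sum_s(1-F_{ss}^2)\,\mathbb E\hat u_s^2.
$$

Since $u^\top R_\lambda u\le u^\top Ru+\lambda\|u\|^2$, the theorem follows from (4). ∎

### A.2 The Dependence Cost: Proof of Lemma 3.3

First take $\lambda=0$ and $a_t=\xi_t\in L^2(\mathcal D)$. Then $1-F_{tt}^2$ is the squared norm of the projection of $\xi_t$ on the span of the later $\xi_s$. Projecting on all functions of $Z_{>t}$ can only increase this norm. By Pinsker's inequality,

$$
1-F_{tt}^2\le\frac{\mathbb E\big(\Pr(Z_t=1\mid Z_{>t})-\pi_t\big)^2}{\sigma_t^2}\le\frac{I(Z_t;Z_{>t})}{2\sigma_t^2}\le\frac{I(Z_t;Z_{>t})}{\delta}.
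$$

By the chain rule, these mutual informations sum to $\mathrm{TC}(\mathcal D)$.

If $\Delta=0$, then $R=I$ and $\Gamma=0$. Otherwise take $\lambda=\Delta/n$. The function $\nu\mapsto-\log((1-\lambda)\nu+\lambda)$ is convex and decreasing. It equals $\log(1/\lambda)$ at 0 and vanishes at 1, so it is at most $(1-\nu)_+\log(1/\lambda)$. Therefore

$$
\sum_t(1-F_{tt}^2)\le-\sum_t\log F_{tt}^2=-\log\det R_\lambda\le\Delta\log(n/\Delta).
$$

Adding $\lambda n=\Delta$ finishes the proof. ∎

## Appendix B. Multigroup Design: Proof of Theorem 4.1

Fix a round with an active benchmark. Since $p_t$ and $m_t$ are averages, $p_t\in[\delta,1-\delta]$ and $|m_t|\le C$. Hence $|\psi_t|\le B$. Also, for $|x|\le B$,

$$
|e_j(x)|\le2C+(1-2\delta)B\le B,\qquad\langle e_j(x)\rangle=0. \tag{5}
$$

**Claim 1 (The update dominates the regret).** *For every active $j$,*
$$\mathbb E[r_{t,j}\mid\text{past}]\ge v_t(p_t,m_t)-v_t(\pi_{t,j},m_{t,j}).$$

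*Proof.* Drop the indices. Write $(p,m)$ for the algorithm's choice and $(p',m')=(p+\alpha,m+\beta)$ for the advice, so that $e(x)=\beta+\alpha x$. The two possible values of $\psi$ are

$$\rho_1=\frac{y(1)-m}{p},\qquad\rho_0=\frac{m-y(0)}{1-p}.$$

They satisfy $y(1)-m'=p'\rho_1-e(\rho_1)$ and $m'-y(0)=(1-p')\rho_0+e(\rho_0)$. Substitute these into

$$v(p',m')=\frac{(y(1)-m')^2}{p'}+\frac{(y(0)-m')^2}{1-p'}-\tau^2,$$

and subtract the result from $v(p,m)=p\rho_1^2+(1-p)\rho_0^2-\tau^2$. With $\Phi(x)=2\beta x+\alpha x^2$, this gives

$$
v(p,m)-v(p',m')=\Phi(\rho_1)-\Phi(\rho_0)-\frac{e(\rho_1)^2}{p'}-\frac{e(\rho_0)^2}{1-p'}.
$$

On the other hand, $(x-b)(e(x)+e(b))=\Phi(x)-\Phi(b)$, and $b$ is chosen before $Z$. So

$$
\mathbb E[r\mid\text{past}]=\Phi(\rho_1)-\Phi(\rho_0)-e(\rho_1)^2-e(\rho_0)^2,
$$

which is at least as large. ∎

**Claim 2 (The total weight never grows).** *For every realization, $\langle\exp(\eta r_{t,j})\rangle\le1$.*

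*Proof.* Let $d=\langle e_j(\psi_t)^2\rangle^{1/2}$. By (5), $\langle r_{t,j}\rangle=-d^2/P_t$. Since $|\psi_t|\le B$, the choice of $b_t$ gives $\langle e_j(b_t)^2\rangle\le d^2$. The triangle inequality and (5) now give

$$
P_t\langle r_{t,j}^2\rangle^{1/2}\le2B(d+d)+Bd=5Bd.
$$

As $P_t\ge\delta$, it follows that $\eta\langle r_{t,j}^2\rangle\le d^2/P_t$. Also $|\eta r_{t,j}|\le5\eta B^2/\delta\le1$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,

$$\langle\exp(\eta r_{t,j})\rangle\le1-\eta d^2/P_t+\eta d^2/P_t=1.\qquad∎$$

Inactive weights do not change, so Claim 2 keeps $\sum_jW_j\le1$. Hence, on every sample path,

$$\sum_{t\in G_j}r_{t,j}\le\frac1\eta\log\frac1{w_j}=\frac{100C^2}{\delta^3}\log\frac1{w_j}.$$

Take expectations and apply Claim 1 and (1):

$$
n_{G_j}^2\operatorname{Var}(\hat\tau_{G_j})\le\mathbb E\sum_{t\in G_j}v_t(\pi_{t,j},m_{t,j})+\frac{100C^2}{\delta^3}\log\frac1{w_j}.
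$$

Theorem 3.2 and Lemma 3.3 complete the proof. ∎

## Appendix C. Lower Bounds: Proof of Theorem 5.1

We draw outcomes from a prior and bound the average regret from below. Some fixed outcomes then attain the bound.

### C.1 An Erasure Construction

Fix $\pi,q\in(0,1)$ and let $\sigma=\sqrt{\pi(1-\pi)}$. For any experiment, write $\xi_t=(Z_t-\pi)/\sigma$. It takes values in $\Xi=\{\xi^+,\xi^-\}$, where $\xi^+=(1-\pi)/\sigma$ and $\xi^-=-\pi/\sigma$.

Let $u\in\mathbb R^T$ satisfy $|\xi^\pm u_t|\le q/2$ for all $t$. Draw independent $\theta_t$, uniform on $[-1/2,1/2]$, and set

$$
y_t(1)=\sigma u_t+\pi\theta_t,\qquad y_t(0)=\sigma u_t-(1-\pi)\theta_t. \tag{6}
$$

These outcomes lie in $[-1,1]$ and have $\tau_t=\theta_t$. For marginals $\pi$, the vector $u$ is the one defined in Section 2. Observing $Y_t$ is equivalent to observing $X_t=\xi_tY_t/\sigma=\theta_t+\xi_tu_t$. Thus

$$
n_G\tau_G=\sum_{t\in G}X_t-\sum_{t\in G}\xi_tu_t. \tag{7}
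$$

The *transcript* consists of the seed and $X$. It determines all assignments. Call unit $t$ *erased* if $|X_t|\le(1-q)/2$.

**Claim 3 (Erasure).** *In any free-order experiment, given $u$ and the seed, units are erased independently with probability $1-q$. The likelihood of the transcript is a product of functions of single coordinates $u_t$, and each erased unit contributes the factor 1.*

*Proof.* Given $u$, the seed and the past, the next observation has density $\mathbf 1[|X_t-\xi_tu_t|\le1/2]$. This density equals 1 on the whole erasure interval, which has length $1-q$. ∎

Now let $u$ be random and independent of $\theta$ and the seed. By (7), for any $\sigma$-field $\mathcal H$ containing the transcript,

$$
n_G^2\,\mathbb E(\hat\tau_G-\tau_G)^2\ge\mathbb E\operatorname{Var}\Big(\sum_{t\in G}\xi_tu_t\,\Big|\,\mathcal H\Big). \tag{8}
$$

### C.2 The Dependence Term

Take $\pi=q=1/2$. Split the units into three consecutive blocks of size $r$. The $i$th units of the three blocks form a *triple*.

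**Part (a).** The groups are the three unions of two blocks. Each group's design pairs its units within triples. Let $u$ be constant on each triple, with independent uniform values in $\{\pm1/4\}$. Then every benchmark has $V=0$.

By Claim 3, the triples remain independent given the transcript. Each is fully erased with probability $1/8$, and then keeps its prior. Two of its units share an assignment. For the group containing both, a fully erased triple adds $(2\cdot\frac14)^2=\frac14$ to the conditional variance in (8). So the three expected regrets sum to at least $r/32$. ∎

**Part (b).** The group is the whole population. For $\omega\in\{\pm1\}$, the design $\mathcal D_\omega$ gives each triple the signs $\pm(1,\omega,1)$ by an independent fair coin.

Draw $\omega$ uniformly. In each triple, draw $u_1,u_2$ independently and uniformly from $\{\pm1/8\}$, and set $u_3=-u_1-\omega u_2$. Then $V(G,\mathcal D_\omega)=0$.

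Include $\omega$ in $\mathcal H$, so that the triples are conditionally independent. A triple contributes

$$(\xi_1-\xi_3)u_1+(\xi_2-\omega\xi_3)u_2$$

to the sum in (8). If $\xi_1\xi_2\ne\omega$, one coefficient is $\pm2$. If the triple is also fully erased, its conditional variance is at least $1/16$. The transcript of the first two blocks is independent of $\omega$, so both events occur with probability $\frac12\cdot\frac18$. The expected regret is at least $r/256$. ∎

### C.3 The Number of Groups

**Part (c).** We use a sequential form of the argument of Godambe and Joshi (1965). Let $y_t(1)=\pi_t\epsilon_{t,1}$ and $y_t(0)=(1-\pi_t)\epsilon_{t,0}$, with independent fair signs $\epsilon_{t,z}$. The unconditional probability $\bar p_t=\Pr(Z_t=1)$ depends only on $\pi_1,\dots,\pi_{t-1}$. So we can choose $\pi_t\in\{1/3,2/3\}$ recursively with $|\pi_t-\bar p_t|\ge1/6$. For one value $\pi$, the group $G=\{t:\pi_t=\pi\}$ has at least $r/2$ units.

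Let $\hat S=n_G\hat\tau_G$, which we may assume is square integrable. The variables $\epsilon_{t,z}\mathbf 1[Z_t=z]$ are orthogonal. On the event $Z_t\ne z$, flipping $\epsilon_{t,z}$ changes no observation. Together with unbiasedness, this gives

$$
\mathbb E\big[\hat S\epsilon_{t,z}\mathbf 1[Z_t=z]\big]=\mathbb E[\hat S\epsilon_{t,z}]=\mathbb E[n_G\tau_G\,\epsilon_{t,z}].
$$

For $t\in G$, the right side is $\pi$ when $z=1$ and $-(1-\pi)$ when $z=0$. In particular $0<\bar p_t<1$. Bessel's inequality yields

$$
\mathbb E\hat S^2\ge\sum_{t\in G}\left(\frac{\pi^2}{\bar p_t}+\frac{(1-\pi)^2}{1-\bar p_t}\right)=\sum_{t\in G}\left(1+\frac{(\pi-\bar p_t)^2}{\bar p_t(1-\bar p_t)}\right)\ge\frac{10}9n_G.
$$

Under $\mathrm{Bernoulli}(\pi)$, the IPW estimate of $n_G\tau_G$ is a sum of independent fair signs, with second moment $n_G$. Both estimators are unbiased, so the expected regret is the difference of their second moments. This is at least $n_G/9\ge r/18$. ∎

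## Appendix D. The Characterization: Proof of Theorem 5.3

Put $\ell=n/2$ and $M=\delta^{-1/2}$, so that $|\xi^\pm|\le M$. Fix an integer $k\ge1+64M^4/\gamma^2$ and let $N=\binom k2$. Since $\sigma^2\ge\delta/2$, the hypothesis on the treated fraction gives

$$
\mathbb E_{\mathcal D}(\mathbf 1^\top\xi)^2\le2cM^2n^2. \tag{9}
$$

Below, $c$ is small and $n_0$ is large, depending only on $\gamma$ and $\delta$. We find a bilinear form that $\mathcal D$ makes large. We then place copies so that no assignment makes all their forms large. Finally, we build outcomes for which this shortfall becomes estimation error.

### D.1 Placing the Copies

**Claim 4 (A bipartite witness).** *There are a partition $[n]=U_1\cup U_2$ into halves and an $\ell\times\ell$ matrix $W$ such that*
$$\|W\|\le1,\qquad W\mathbf 1=0,\qquad\mathbb E_{\mathcal D}[\xi_{U_1}^\top W\xi_{U_2}]\ge\gamma n/4.$$

*Proof.* Let $H$ be the matrix sign of $R-I$. Then $\|H\|\le1$. Since $R-I$ has zero diagonal, $\sum_{s\ne t}H_{st}R_{st}=2\Delta\ge4\gamma\ell$.

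Draw the partition uniformly. Each ordered pair of distinct units lands in $U_1\times U_2$ with the same probability, which is at least $1/4$. Averaging over both the partition and $\mathcal D$,

$$\mathbb E[\xi_{U_1}^\top H_{U_1U_2}\xi_{U_2}]\ge\gamma\ell.$$

Let $W=H_{U_1U_2}(I-\mathbf 1\mathbf 1^\top/\ell)$. Because $|\xi_{U_1}^\top H_{U_1U_2}\mathbf 1|\le M\ell$, this changes the form by at most $M|\mathbf 1^\top\xi_{U_2}|$. Given $\xi$, the sum $\mathbf 1^\top\xi_{U_2}$ has mean $\mathbf 1^\top\xi/2$ and variance at most $M^2\ell$. By (9), the expected change is at most $M^2(\sqrt{2c}\,\ell+\sqrt\ell)\le\gamma\ell/2$. So some partition works. ∎

Take $k$ blocks of $\ell$ units each. For $a<b$, let $G_{ab}$ be the union of blocks $a$ and $b$. Write $x_a$ for the restriction of $x\in\Xi^T$ to block $a$. Given permutation matrices $P_{ab}$, define

$$Q_{ab}(x)=x_a^\top WP_{ab}x_b.$$

Place on $G_{ab}$ the copy of $\mathcal D$ under which $(x_a,P_{ab}x_b)$ has the law of $(\xi_{U_1},\xi_{U_2})$. Under this copy, $\mathbb EQ_{ab}\ge\gamma n/4$.

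**Claim 5 (No assignment serves all copies).** *The permutations can be chosen so that $N^{-1}\sum_{a<b}Q_{ab}(x)\le\gamma n/8$ for every $x\in\Xi^T$.*

*Proof.* Draw the permutations independently and uniformly, and fix $x$. The vector $W^\top x_a$ has coordinate sum zero and squared norm at most $M^2\ell$.

The vector $P_{ab}x_b$ has the law of $\ell$ i.i.d. draws from the entries of $x_b$, conditioned on reproducing their counts. The conditioning event is a binomial mode, so its probability is at least $1/(\ell+1)$. Hoeffding's lemma gives

$$\mathbb E\exp(zQ_{ab}(x))\le(\ell+1)\exp(z^2M^4\ell/2).$$

Take $z=\gamma/(4M^4)$. By independence and Markov's inequality, the claimed bound fails at $x$ with probability at most

$$(\ell+1)^N\exp\left(-\frac{N\ell\gamma^2}{32M^4}\right)\le(\ell+1)^Ne^{-k\ell}.$$

There are $2^{k\ell}$ vectors $x$, so the union bound is below 1 for large $\ell$. ∎

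### D.2 The Outcome Distribution

Fix these permutations. Let $A$ be the symmetric $T\times T$ matrix with zero diagonal blocks and with $(a,b)$ block $WP_{ab}$ for $a<b$. Then $\|A\|\le k$. For constants $\zeta\in(0,1/(2k)]$ and $\Lambda\ge2$, let

$$
K=I-\zeta A+\frac\Lambda T\mathbf 1\mathbf 1^\top,\qquad\text{so that}\quad\tfrac12I\preceq K\preceq2\Lambda I.
$$

Draw $g\sim\mathcal N(0,K)$, and let $\bar g$ be $g$ clipped coordinatewise to $[-L,L]$. Use the outcomes (6) with $u=\kappa\bar g$, where $\kappa=q/(2ML)$. We choose $\zeta,\Lambda,q,L$ at the end.

For $G=G_{ab}$ and $x\in\Xi^T$, let $x_G$ equal $x$ on $G$ and zero elsewhere, and let $S=\mathbf 1^\top x_G$. Since $\xi^+\xi^-=-1$, we have $x_t^2=1+(\xi^++\xi^-)x_t$. Therefore

$$
x_G^\top Kx_G=n+(\xi^++\xi^-)S+\frac\Lambda TS^2-2\zeta Q_{ab}(x). \tag{10}
$$

**Claim 6 (Clipping).** *If $g$ is Gaussian with any mean and covariance $\Sigma\preceq2\Lambda I$, then*

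$$
\big|\operatorname{Var}(x_G^\top\bar g)-x_G^\top\Sigma x_G\big|\le4\Lambda M^2\Big(n\sum_{t\in G}\Pr(|g_t|>L)\Big)^{1/2}.
$$

*Proof.* The Gaussian Poincaré inequality states that $\operatorname{Var}\phi(g)\le2\Lambda\,\mathbb E\|\nabla\phi(g)\|^2$ for Lipschitz $\phi$. So $x_G^\top g$ and $x_G^\top\bar g$ each have variance at most $2\Lambda M^2n$. Their difference has variance at most $2\Lambda M^2\sum_{t\in G}\Pr(|g_t|>L)$. Multiply the resulting bounds on the sum and the difference of the two standard deviations. ∎

Under the prior, $\Pr(|g_t|>L)\le2\Lambda/L^2$. So the error in Claim 6 is at most $\varepsilon_Ln$, where $\varepsilon_L=6\Lambda^{3/2}M^2/L$. By Jensen's inequality, the same bound holds in expectation when the claim is applied to a conditional law of $g$.

### D.3 Comparing the Two Risks

**The benchmarks.** The vector $\bar g$ has mean zero. So the prior mean of $V$ is $\kappa^2$ times the average of $\operatorname{Var}(x_G^\top\bar g)$ over assignments $x_G$ drawn from the copy. Under the copy, $\mathbb ES=0$ and $\mathbb EQ_{ab}\ge\gamma n/4$. By (9), (10) and Claim 6, every benchmark satisfies

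$$
\mathbb EV\le\kappa^2n\left(1-\frac{\zeta\gamma}2+2\Lambda M^2c+\varepsilon_L\right). \tag{11}
$$

**The experiment.** Let $\xi\in\Xi^T$ now be the experiment's assignment, and let $E$ be the set of unerased units. Let $\mathcal H$ be generated by the transcript and $g_E$. By Claim 3, $\mathbb E|E|=qT\le qkn$, and the likelihood depends on $g$ only through $g_E$. So given $\mathcal H$, the vector $g$ is Gaussian with covariance

$$K^E=K-K_{\cdot E}K_{EE}^{-1}K_{E\cdot}\preceq K.$$

The vector $K\xi_G$ is the sum of $-\zeta A\xi_G$ and a vector whose entries are at most $2\Lambda M$ in absolute value. Since $K_{EE}\succeq I/2$,

$$
\xi_G^\top(K-K^E)\xi_G\le2\|(K\xi_G)_E\|^2\le4\zeta^2k^2M^2n+16\Lambda^2M^2|E|.
$$

In (10), the two terms involving $S$ sum to at least $-M^2T/(4\Lambda)\ge-M^2kn/\Lambda$. Claim 5 bounds the average of $Q_{ab}(\xi)$ on every sample path. Combining these facts with (8) and Claim 6,

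$$
\frac1N\sum_Gn^2\,\mathbb E(\hat\tau_G-\tau_G)^2\ge\kappa^2n\left(1-\frac{\zeta\gamma}4-4\zeta^2k^2M^2-\frac{M^2k}\Lambda-16\Lambda^2M^2kq-\varepsilon_L\right). \tag{12}
$$

**Choosing the constants.** Subtract (11) from (12). The regret, averaged over the prior and the groups, is at least

$$
\kappa^2n\left(\frac{\zeta\gamma}4-4\zeta^2k^2M^2-\frac{M^2k}\Lambda-16\Lambda^2M^2kq-2\varepsilon_L-2\Lambda M^2c\right).
$$

Choose $\zeta,\Lambda,q,L,c$ in this order so that each of the five subtracted terms is at most $\zeta\gamma/40$. All five constants depend only on $\gamma$ and $\delta$. The average regret is then at least $\kappa^2\zeta\gamma n/8=\kappa^2\zeta\gamma T/(4k)$. Neither $\kappa$ nor $\zeta$ depends on $c$, so we may decrease $c$ until this is at least $cT$. ∎
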